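# Bisection Slice Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

We introduce an exact slice sampler for $D$ discrete or continuous variables that uses a product pseudo-target and shrinks by bisecting blocks of coordinates. Its cost, counted in target evaluations at stationarity, is governed by a number $\Lambda\in[1,D]$. This number bounds both the summed squared Hellinger error of the pseudo-target against the full conditionals and a worst-case, state-by-state version of that error. The worst-case version vanishes when the target is the pseudo-target restricted to a set. With maximum block length of order $D/\Lambda$, an iteration uses $O(\log^2(2D/\Lambda))$ evaluations on average. For every target and every square-integrable function, its autocorrelation time is at most a universal constant times one plus $\Lambda/D$ times that of Metropolis-within-Gibbs with the same proposals. Thus a whole sweep costs about $\Lambda$ evaluations instead of $D$. If Metropolis-within-Gibbs relaxes in $\tau$ sweeps, with $1\le\tau\le2^\Lambda/\Lambda$, the resulting cost $\tau\Lambda$ is worst-case optimal among reversible black-box samplers, up to the logarithmic factor. We also construct targets on which the sampler needs polylogarithmically many evaluations per relaxation time, while every block independence sampler with the same pseudo-target and state-independent blocks needs order $D$.

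## 1 Introduction

An approximation to a posterior distribution is often available long before the posterior can be sampled well. The quantile slice sampler of Heiner et al. (2024) puts such a *pseudo-target* $Q$ to work without biasing the output. It writes the target as
$$
\Pi(dx)=h(x)\,Q(dx),\tag{1}
$$
slices on the importance ratio $h$, and runs the shrinkage procedure of Neal (2003) on the quantile scale of $Q$. In their high-dimensional example, performance depends strongly on the accuracy of $Q$. They close by suggesting that new shrinkage procedures might outperform Metropolis–Hastings, and single out targeted shrinkage and large discrete spaces. Behind these suggestions is a quantitative question: how many target evaluations can a pseudo-target of given accuracy save?

The standard methods sit at two extremes. Independence Metropolis–Hastings (IMH) proposes all $D$ coordinates together. Its relaxation time is $\operatorname{ess\,sup}h$ (Liu, 1996; Mengersen and Tweedie, 1996), which is at least exponential in the Kullback–Leibler divergence of $\Pi$ from $Q$. Metropolis-within-Gibbs proposes one coordinate at a time, and so spends $D$ evaluations per sweep even when $Q$ is nearly perfect. Between them, Lee and Neal (2018) showed that for product targets with identical factors, the best block size is asymptotically inversely proportional to the divergence per coordinate. Griffin et al. (2021) use related product proposals for variable selection. Those analyses concern independent coordinates. Comparison theorems for slice samplers (Mira and Tierney, 2002; Łatuszyński and Rudolf, 2024; Power et al., 2024) allow dependence, but count iterations, and require either exact draws from the slice or mixing bounds on it. Campbell (2026) counts evaluations for one-dimensional contiguous slices.

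We give an answer that allows arbitrary dependence in the target. Our sampler proposes a large random block from $Q$. After a narrow miss it tries the same block again, and after a wide miss it updates each half of the block recursively. For the error measure $\Lambda$ defined in Section 3, Theorem 1 shows that
$$
\text{evaluations per effective sample}\ \lesssim\ \log^2\!\Big(\frac{2D}{\Lambda}\Big)\Big\{1+\frac{\Lambda}{D}\times(\text{the same for Metropolis-within-Gibbs})\Big\}
$$
for every square-integrable function of the state. The price of an imperfect pseudo-target is therefore linear in its error. The comparison needs no convexity, graphical structure or mixing assumption, and the sampler sees the target only through its unnormalized density.

The closest algorithmic idea is that of Anari et al. (2025), who propose from a product of marginals and recurse on halves after a failure. Their method needs an oracle for conditional marginals given arbitrary subsets of coordinates. It reduces the number of parallel rounds, while the total number of queries remains at least linear in $D$. Anari et al. (2022) use approximate marginals to reduce sampling cost for entropically independent distributions on subsets. Our procedure is also related to delayed rejection (Tierney and Mira, 1999), although it has no reverse path to evaluate.

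Section 2 defines the sampler and Section 3 bounds its cost and efficiency. Section 4 treats marginal pseudo-targets, a separation from block Metropolis–Hastings, and a lower bound for all reversible black-box samplers. Section 5 discusses limitations. All proofs are in the appendix.

## 2 Bisection extends shrinkage to product spaces

Let $Q=Q_1\otimes\cdots\otimes Q_D$ be a probability measure on a product of standard Borel spaces. Let $h\ge0$ in (1) be measurable with $\int h\,dQ=1$. The algorithms need $h$ only up to a constant. For $B\subseteq\{1,\dots,D\}$, let $Q_B(x,dy)$ be the kernel that redraws the coordinates in $B$ from $Q$ and keeps the remaining coordinates $x_{-B}$.

This setting includes the cascading conditional pseudo-targets of Heiner et al. (2024). In that case $x\in(0,1)^D$ is the vector of conditional quantiles, $Q$ is uniform, and all statements below refer to those coordinates.

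### 2.1 A shrinkage procedure on blocks

Fix $N=2^L$ with $L\ge1$. Algorithm 1 takes a list of at most $N$ coordinate labels, with repeats allowed, and moves within the slice $\{h>v\}$.

> **Algorithm 1.** Bisection shrinkage procedure.
>
> **Require:** a list $w=(i_1,\dots,i_n)$, a height $v$, a state $x$ with $h(x)>v$, and an orientation (forward or backward).
> **Ensure:** a new state in the slice.
>
> 1. Set $B=\{i_1,\dots,i_n\}$, $\ell=\lceil\log_2n\rceil$ and $\kappa=1+\ell/L$.
> 2. Draw $y\sim Q_B(x,\cdot)$.
> 3. If $\kappa h(y)>v$ (a hit or a narrow miss), then redraw $y\sim Q_B(x,\cdot)$ for as long as $h(y)\le v$, and return $y$.
> 4. Otherwise, if $n=1$, return $x$.
> 5. Otherwise, let $w'$ be the first $2^{\ell-1}$ entries of $w$ and $w''$ the rest. Update $x$ by this procedure with $w'$ and then with $w''$ (forward), or in the opposite order (backward), keeping $v$ and the orientation fixed. Return the result.

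The decision to split does not depend on $x_B$, and everything done after a split changes only $x_B$. This is why no acceptance correction is needed. The tolerance $\kappa$ tightens as the list shortens, which will make the cost depend on the *squares* of small errors in the pseudo-target.

### 2.2 Bisection within slice sampling

> **Algorithm 2.** Bisection slice sampler.
>
> **Require:** a state $x$ with $h(x)>0$.
> **Ensure:** a new state.
>
> 1. Draw $v\sim\mathrm{Unif}(0,h(x))$.
> 2. Draw $n$ uniformly from $\{1,\dots,N\}$, labels $i_1,\dots,i_n$ independently and uniformly from $\{1,\dots,D\}$, and an orientation by a fair coin.
> 3. Return the output of Algorithm 1.

Write $P$ for the transition kernel of Algorithm 2.

**Proposition 1.** *Started from $\Pi$-almost any state, Algorithm 2 terminates almost surely. The kernel $P$ is $\Pi$-reversible.*

## 3 Efficiency of the bisection slice sampler

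### 3.1 Measuring pseudo-target error

Define
$$
J_B=\frac12\iint\big(\sqrt{h(x)}-\sqrt{h(y)}\big)^2\,Q_B(x,dy)\,Q(dx),\qquad J=\sum_{i=1}^DJ_{\{i\}}.
$$
If $\rho_i(x_{-i})$ is the Hellinger affinity between $Q_i$ and the $i$th full conditional, then $J_{\{i\}}=E_\Pi(1-\rho_i^2)$. Jensen's inequality gives
$$
J\le\sum_iE_\Pi\,\mathrm{KL}\big(\Pi(\cdot\mid x_{-i})\,\|\,Q_i\big).
$$
When the $Q_i$ are the marginals of $\Pi$, the right side is the sum of the mutual informations $I(X_i;X_{-i})$.

We also need a state-by-state version,
$$
S(x)=\sum_{i=1}^D\int\Big(1-\sqrt{h(y)/h(x)}\Big)^2\,1\{0<h(y)<h(x)\}\,Q_{\{i\}}(x,dy),
$$
and its essential supremum $S_\infty$ under $\Pi$. Both $J$ and $S$ are at most $D$. By symmetry, $E_\Pi S\le J$, with equality if $h>0$ everywhere. Violations of hard constraints do not contribute to $S$. In particular, $S=0$ whenever $\Pi$ is $Q$ restricted to a set.

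Let $c(P)$ be the expected number of evaluations of $h$ in one iteration started from $\Pi$. The value at the current state is stored and is not counted.

**Proposition 2.** *For every target and every $N=2^L\ge2$,*
$$
c(P)\le2+16L^2NJ/D.
$$

### 3.2 Relation to Metropolis-within-Gibbs

Let $M$ be the kernel that picks $i$ uniformly, proposes $y\sim Q_{\{i\}}(x,\cdot)$, and accepts with probability $\min\{1,h(y)/h(x)\}$. It uses one evaluation per step, and $D$ steps make a sweep.

For a $\Pi$-reversible kernel $K$, write $\mathcal E_K(f)=\langle f,(I-K)f\rangle_\Pi$ for the Dirichlet form and $t_{\rm rel}(K)=\sup_f\operatorname{Var}_\Pi(f)/\mathcal E_K(f)$ for the relaxation time. Write $\sigma^2(f,K)$ for the asymptotic variance of ergodic averages of $f$. The number of evaluations per effective sample is then $c(P)\sigma^2(f,P)/\operatorname{Var}_\Pi(f)$.

The main step is to show that any function that changes slowly under $P$ is close to one that changes much more slowly under $M$.

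**Proposition 3.** *Let $N=2^L\ge2$ and $\lambda\ge0$. Put $T=D/N+8\lambda$ and $\delta=E_\Pi(S-\lambda)_+$. For every $f\in L^2(\Pi)$ there is $F\in L^2(\Pi)$ with*
$$
\|f-F\|_\Pi^2\le11\,\mathcal E_P(f),\qquad D\,\mathcal E_M(F)\le11\,T\,\mathcal E_P(f)+11\,\delta\operatorname{osc}(f)^2.
$$
*Here $\operatorname{osc}(f)=\sup f-\inf f$, and the last term is zero if $\delta=0$.*

Combining this with Proposition 2 gives our main result.

**Theorem 1.** *Let $\max\{1,J,S_\infty\}\le\Lambda\le D$, and let $N$ be the power of two in $(D/\Lambda,\,2D/\Lambda]$. Then*
$$
c(P)\le34\log_2^2(2D/\Lambda),\qquad t_{\rm rel}(P)\le22+198\,\frac\Lambda D\,t_{\rm rel}(M),
$$
*and, for every $f\in L^2(\Pi)$,*
$$
\sigma^2(f,P)\le44\operatorname{Var}_\Pi(f)+396\,\frac\Lambda D\,\sigma^2(f,M).
$$

The choice $\Lambda=D$ is always allowed, and matches Metropolis-within-Gibbs up to a constant. If every full conditional has density at most $\omega$ with respect to its $Q_i$, then $\omega\mathcal E_M$ dominates the Dirichlet form of the exact random-scan Gibbs sampler. The same comparisons then hold against that sampler, with an extra factor of order $\omega$.

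For a sense of scale, let $Q$ be uniform on $\{0,1\}^D$, and let $\Pi$ have independent Bernoulli$((1+\varepsilon)/2)$ coordinates with $\varepsilon=D^{-0.4}$. Then $J,S_\infty\le D\varepsilon^2$. One relaxation time costs $(1+\varepsilon)^D\approx\exp(D^{0.6})$ evaluations for IMH, about $D$ for $M$, and $O(D^{0.2}\log^2D)$ for $P$.

For bounded functions, a high quantile of $S$ can replace its supremum.

**Theorem 2.** *Suppose that $t_{\rm rel}(M)\le\tau D$ with $\tau\ge1$, that $\max\{1,J\}\le\Lambda\le D$, and that $\Pi(S>\Lambda)\le(\tau D)^{-3}$. Choose $N$ as in Theorem 1. Then every measurable $f$ with values in $[0,1]$ satisfies*
$$
c(P)\,\sigma^2(f,P)=O\big(\tau\Lambda\log^2(2D/\Lambda)\big),
$$
*with a universal constant.*

### 3.3 Selecting the list length

The value of $N$ can be selected from the mean cost alone, without knowing $J$, $S$ or the mixing time. Take the largest power of two $N\le2D$ for which $c(P)\le34$. By Proposition 2, $N=2$ qualifies, as does any $N\le2D$ with $NJ\log_2^2(2D)\le2D$. The selected value therefore has $D/N\le1+J\log_2^2(2D)$. Inequality (A8) in the appendix then gives
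$$
\sigma^2(f,P)\le44\Big\{\operatorname{Var}_\Pi(f)+\frac{1+J\log_2^2(2D)+8S_\infty}{D}\,\sigma^2(f,M)\Big\}
$$
at a mean cost of at most 34 evaluations per iteration. In practice, $c(P)$ would be estimated from a pilot run.

## 4 Illustrations and limits of performance

In this section the state space is $\{0,1\}^D$, and $x^j$ denotes $x$ with coordinate $j$ flipped.

### 4.1 Marginal pseudo-targets

One strategy of Heiner et al. (2024) is to fit the pseudo-target to marginal distributions from a preliminary run. We can quantify its benefit for weakly dependent targets. Let
$$
p_i(x)=\Pi(x_i=1\mid x_{-i}),\qquad C_{ij}=\max_x|p_i(x)-p_i(x^j)|.
$$
Take $Q_i=\mathrm{Bernoulli}(m_i)$, and let $e^2=\sum_i\{m_i-\Pi(x_i=1)\}^2$ be the squared error in the fitted marginals. Write $\|C\|_2$ and $\|C\|_F$ for the operator and Frobenius norms.

**Proposition 4.** *Suppose that all $p_i(x)$ and $m_i$ lie in $[b,1-b]$ and that $\|C\|_2\le1-\eta$, where $b,\eta>0$. There is a choice of $N$ for which every $f$ with values in $[0,1]$ satisfies*
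$$
c(P)\,\sigma^2(f,P)=O\Big(\big\{\|C\|_F^2+e^2+\log^2(2D)\big\}\log^2(2D)\Big).
$$
*The constant depends only on $b$ and $\eta$.*

For example, take an Ising model on a $\Delta$-regular graph with bounded fields and couplings of magnitude at most $\beta/\Delta$, for fixed $\beta<1$. Then $\|C\|_2\le\beta$ and $\|C\|_F^2\le D/\Delta$. With accurate marginals, the cost is $D/\Delta$ up to logarithmic factors, and is polylogarithmic on dense graphs. The kernel $M$ needs order $D$ evaluations per effective sample even for a single coordinate.

### 4.2 Constrained targets and block Metropolis–Hastings

If $\Pi=Q(\cdot\mid A)$, then $S=0$ and $J$ is the expected number of rejections in one stationary sweep of $M$. For every measurable $A$ with $Q(A)>0$, Theorem 1 therefore delivers the effect of a sweep for about the price of its rejections. Only their average number matters, however many occur at particular states.

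Tuning a block size cannot give this guarantee. A *block independence sampler* draws $B$ from a fixed distribution on subsets, proposes from $Q_B(x,\cdot)$, and applies the Metropolis–Hastings rule. This class contains IMH, $M$, and every mixture of block sizes. The distribution of $B$ may be chosen with full knowledge of the target.

**Proposition 5.** *Let $Q$ be uniform. For all sufficiently large $D$, there is a set $A\subset\{0,1\}^D$ with the following property. For the target $Q(\cdot\mid A)$, every block independence sampler has relaxation time at least $D/5$, while $c(P)\,t_{\rm rel}(P)=O(\log^5D)$ for a suitable $N$.*

In the construction, the block samplers are slowed by rare states at which almost every proposal fails. Bisection spends many evaluations at those states and few elsewhere.

### 4.3 A lower bound for black-box samplers

A *black-box sampler* for a family of targets is a single randomized program that maps the current state to the next. It may know $Q$ and the family, but it accesses the particular target only through a given unnormalized version of $h$. Its other computations are unrestricted.

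**Proposition 6.** *Let $k,m$ be integers with $1\le k\le m\le\min\{D,2^k-1\}$, and let $m\le b\le2^k$. Let $Q$ be uniform. There is a finite family of targets, each satisfying*
$$
S_\infty\le m,\qquad J\le mb\,2^{-k},\qquad t_{\rm rel}(M)\le11Db/m,
$$
*with the following property. Suppose that, on each target, a black-box sampler is reversible and uses at most $c$ evaluations per iteration on average at stationarity. Then on some target in the family its kernel $K$ satisfies*
$$
(c+1)\,t_{\rm rel}(K)\ge b/24.
$$

Take $b=2^k$, $\Lambda=m$ and $\tau=11b/m$. The lower bound is then $\tau\Lambda/264$, while Theorem 1 gives $O(\tau\Lambda\log^2(2D/\Lambda))$. Up to constant factors, these choices cover all $1\le\Lambda\le D$ and $1\le\tau\le2^\Lambda/\Lambda$.

Alternatively, for $D\ge4$, take $m=b=k=D$. Then $J\le1$ and $M$ relaxes within 11 sweeps, yet every reversible black-box sampler needs order $D$ evaluations per relaxation time. So no such sampler satisfies Theorem 1 with $S_\infty$ omitted from the definition of $\Lambda$.

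## 5 Discussion

A product pseudo-target remains useful far beyond the range in which it can serve as an independence proposal. Its error $\Lambda$ takes the place of the dimension in the cost of a sweep, and this linear dependence cannot be improved in general.

Our results count evaluations of the joint density. They are most relevant when changing one coordinate costs about as much as changing many, as with an expensive forward model. They do not imply savings in running time when single-site ratios are much cheaper. They also concern stationary efficiency, and do not bound burn-in or the cost of fitting $Q$. The number of repetitions in step 3 of Algorithm 1 is controlled only in expectation. We have not benchmarked the method.

Three questions remain open: whether the logarithmic factor is necessary, whether refreshing $v$ inside the recursion can remove the need to select $N$, and whether a similar theorem holds for pseudo-targets that can themselves only be sampled by a Markov chain.

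---

# Appendix

## A1 Proof of Proposition 1

Let $\mu(dx,dv)=1\{0<v<h(x)\}\,Q(dx)\,dv$ be the joint law of the state and the height. In Sections A1–A3, unmarked norms and inner products are those of $L^2(\mu)$. We regard $L^2(\Pi)$ as the subspace of functions that do not depend on $v$.

For a list $w$ with block $B=B_w$ and tolerance $\kappa_w$, put
$$
a_w(x,v)=Q_B(x,\{h>v\}),\qquad q_w(x,v)=Q_B(x,\{\kappa_wh>v\}).
$$
Both depend only on $(x_{-B},v)$. For any $\varphi\ge0$ depending only on those variables,
$$
\int\varphi\,d\mu=\iint\varphi\,a_w\,dQ\,dv.\tag{A1}
$$
In particular $a_w>0$ $\mu$-almost everywhere, so the loop in step 3 terminates.

Let $U_w$ be conditional expectation under $\mu$ given $(x_{-B},v)$, and define
$$
R_w=q_wU_w+(1-q_w)I.
$$
Multiplication by $q_w$ commutes with the orthogonal projection $U_w$. Hence $R_w$ is a self-adjoint Markov operator with $0\preceq R_w\preceq I$.

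**Lemma A1.** *Let $G$ be a $\mu$-invariant Markov kernel that does not change $(x_{-B_w},v)$. Then $GR_w=R_wG=q_wU_w+(1-q_w)G$.*

**Proof.** The operator $G$ commutes with multiplication by any bounded function $\varphi$ of $(x_{-B_w},v)$, and $GU_w=U_w$. By invariance, $\langle\varphi,Gg\rangle=\int G(\varphi g)\,d\mu=\langle\varphi,g\rangle$ for every such $\varphi$. Thus $U_wG=U_w$ as well, and the claim follows. $\square$

Let $K_w$ be the kernel of Algorithm 1 in the backward orientation. Step 3 is executed with probability $q_w$. Given that it is executed, its output has law $Q_B(x,\cdot\mid h>v)$, which is the kernel $U_w$. By Lemma A1 and induction on the length, the algorithm terminates almost surely, $K_w$ is $\mu$-invariant, and
$$
K_{(i)}=R_{(i)},\qquad K_w=R_wK_{w''}K_{w'}=K_{w''}K_{w'}R_w.\tag{A2}
$$
Taking adjoints reverses the order of the two halves. By the same induction, the forward kernel is $K_w^*$. Therefore, for $f_1,f_2\in L^2(\Pi)$,
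$$
\langle f_1,Pf_2\rangle=\tfrac12\,E\langle f_1,(K_w+K_w^*)f_2\rangle,\tag{A3}
$$
where the expectation is over the random list. This is symmetric in $f_1$ and $f_2$. $\square$

## A2 Proof of Proposition 2

Condition on the initial list and the orientation. The possible recursive calls form a binary tree of lists. A call with list $w$ at $(x,v)$ uses on average
$$
1+(q_w-a_w)/a_w=q_w/a_w
$$
evaluations, not counting those of its descendants. The factor $1/a_w$ will cancel against $a_w$ in (A1). Kook et al. (2024) use a similar cancellation for convex bodies.

For each node, consider the sub-probability law of $(x,v)$ on entry, restricted to the event that the node is called. At the root it is $\mu$. If it is at most $\mu$ at $w$, then it is at most $(1-q_w)\mu$ at the child called first. That child's kernel preserves $\mu$ and the value of $q_w$, so the same bound holds at the second child. By induction, the bound $(1-q_w)\mu$ holds at both children of every internal node $w$.

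By (A1), the root contributes at most $\iint q_w\,dQ\,dv=\kappa_w\le2$ evaluations. For a child $u$ of $w$, the function $q_w$ does not depend on $x_{B_u}$. So $u$ contributes at most
$$
\begin{aligned}
\iint(1-q_w)\,q_u\,dQ\,dv
&=\iint\{1-q_w(x,v)\}\,1\{\kappa_uh(x)>v\}\,Q(dx)\,dv\\
&=\iint\big(\kappa_uh(x)-\kappa_wh(y)\big)_+\,Q_{B_w}(x,dy)\,Q(dx).
\end{aligned}
$$
For real $s,t$, expanding $(\kappa_us-\kappa_wt)^2\ge0$ gives
$$
\kappa_us^2-\kappa_wt^2\le\frac{\kappa_u\kappa_w}{\kappa_w-\kappa_u}(s-t)^2\le4L(s-t)^2,
$$
because $\kappa_w-\kappa_u\ge1/L$ and both tolerances are at most 2. Taking $s=\sqrt{h(x)}$ and $t=\sqrt{h(y)}$, each child of $w$ contributes at most $8LJ_{B_w}$.

The Efron–Stein inequality states that $\operatorname{Var}(g)\le\sum_iE\operatorname{Var}(g\mid x_{-i})$ under a product measure (Efron and Stein, 1981; Steele, 1986). Applied to $\sqrt h$ conditionally on $x_{-B}$, it gives $J_B\le\sum_{i\in B}J_{\{i\}}$. Each position in the initial list belongs to at most $L$ internal nodes. The conditional expected cost is therefore at most
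$$
2+16L^2\sum_{k=1}^nJ_{\{i_k\}}.
$$
Averaging over the list completes the proof. $\square$

## A3 Proof of Proposition 3

We first compare $P$ with single-site moves on a fixed slice, and then remove the height. For $g\in L^2(\mu)$, define
$$
\mathcal E_0(g)=\sum_i\langle g,(I-R_{(i)})g\rangle
=\frac12\sum_i\iint\!\int_0^{h(x)\wedge h(y)}\{g(x,v)-g(y,v)\}^2\,dv\,Q_{\{i\}}(x,dy)\,Q(dx).
$$
The second equality holds because $\kappa=1$ for a list of length one, so $R_{(i)}$ makes one proposal and accepts it if it lies in the slice. For $F\in L^2(\Pi)$ we have $\mathcal E_0(F)=D\,\mathcal E_M(F)$. This is the representation of Metropolis as a hybrid slice sampler (Power et al., 2024). It also shows that $M\succeq0$.

**Lemma A2.** *For every $f\in L^2(\Pi)$ there is $g\in L^2(\mu)$ with $|g-f|\le\operatorname{osc}(f)$ and*
$$
\|f-g\|^2+\frac{2N}{D}\,\mathcal E_0(g)\le8\,\mathcal E_P(f).
$$

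**Proof.** Draw $i_1,\dots,i_N$ independently and uniformly. For $1\le k\le N$, cut $(i_1,\dots,i_k)$ into consecutive lists $w_1,\dots,w_m$ whose lengths are the powers of two in the binary expansion of $k$, in decreasing order. Set
$$
g_0=f,\qquad g_k=K_{w_m}\cdots K_{w_1}f.
$$

*Step 1: each new label dissipates energy.* Let the last list in the decomposition of $k+1$ have length $2^j$. It consists of the last $j$ lists in the decomposition of $k$, which have lengths $2^{j-1},\dots,1$, followed by $i_{k+1}$. Expanding its kernel $j$ times by (A2), always in the second half, gives
$$
g_{k+1}=G_kR_{(i_{k+1})}g_k,
$$
where $G_k$ is a product of $j$ operators of the form $R_w$, and hence a contraction. The label $i_{k+1}$ is independent of $g_k$, and $R_{(i)}^2\preceq R_{(i)}$. Therefore
$$
E\big(\|g_k\|^2-\|g_{k+1}\|^2\big)\ge D^{-1}E\,\mathcal E_0(g_k).\tag{A4}
$$

*Step 2: the output is close to $g_n$.* Let $z_n=K_{(i_1,\dots,i_n)}f$, and let $w_1,\dots,w_m$ be the decomposition of $n$. Repeated use of (A2) gives $z_n=Gg_n$, where
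$$
G=R_{w_1\cdots w_m}R_{w_2\cdots w_m}\cdots R_{w_{m-1}w_m},
$$
with $G=I$ if $m=1$. The blocks of these factors are nested, so the factors commute by Lemma A1. Thus $0\preceq G\preceq I$, which implies $(I-G)^2\preceq I-G^2$. That is, $\|g_n-z_n\|^2\le\|g_n\|^2-\|z_n\|^2$. It follows that
$$
\begin{aligned}
2\langle f,f-z_n\rangle&=\|f-z_n\|^2+\|f\|^2-\|z_n\|^2\\
&\ge\|f-z_n\|^2+\|z_n-g_n\|^2+\|f\|^2-\|g_n\|^2\\
&\ge\tfrac12\|f-g_n\|^2+\|f\|^2-\|g_n\|^2.
\end{aligned}\tag{A5}
$$

*Step 3: average over the length.* By (A3), $\mathcal E_P(f)=N^{-1}\sum_{n=1}^NE\langle f,f-z_n\rangle$. Using (A4), (A5) and $g_0=f$,
$$
\begin{aligned}
2\,\mathcal E_P(f)&\ge\sum_{k=0}^{N-1}E\Big[\frac1{2N}\|f-g_k\|^2+\frac{N-k}{ND}\,\mathcal E_0(g_k)\Big]\\
&\ge\sum_{k=0}^{N-1}\frac{N-k}{N^2}\,E\Big[\frac12\|f-g_k\|^2+\frac ND\,\mathcal E_0(g_k)\Big].
\end{aligned}
$$
The weights $(N-k)/N^2$ sum to at least $1/2$. Let $g$ be the average of the functions $Eg_k$ under the normalized weights. Convexity of the expression in brackets gives the stated inequality. Finally, $g$ is a Markov operator applied to $f$, so it takes values between $\inf f$ and $\sup f$. $\square$

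To remove the height, we average over $v$ with a weight that vanishes at the top of the slice. This choice makes the error quadratic in the change of $h$.

**Lemma A3.** *For $a>0$, let $k_a(v)=(2/a)(1-v/a)_+$, a probability density on $v>0$. Given $f\in L^2(\Pi)$ and $g\in L^2(\mu)$, set $F(x)=\int g(x,v)\,k_{h(x)}(v)\,dv$. Then*
$$
\|f-F\|^2\le\frac43\|f-g\|^2,\qquad
D\,\mathcal E_M(F)\le\frac83\,\mathcal E_0(g)+\frac{32}3\int S\,(g-f)^2\,d\mu.
$$

**Proof.** For $0<b\le a$, direct integration gives
$$
\int k_b^2\,dv=\frac4{3b},\qquad\int(k_a-k_b)^2\,dv=\frac4{3b}\Big(1-\frac ba\Big)^2\le\frac{16}{3b}\Big(1-\sqrt{b/a}\Big)^2.\tag{A6}
$$
The first claim follows from the first identity and the Cauchy–Schwarz inequality.

Now let $a=h(x)\ge b=h(y)>0$. Since $k_a-k_b$ integrates to zero,
$$
F(x)-F(y)=\int_0^b\{g(x,v)-g(y,v)\}\,k_b\,dv+\int_0^a\{g(x,v)-f(x)\}\,(k_a-k_b)\,dv.
$$
By Cauchy–Schwarz and (A6),
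$$
b\,\{F(x)-F(y)\}^2\le\frac83\int_0^b\{g(x,v)-g(y,v)\}^2dv+\frac{32}3\Big(1-\sqrt{b/a}\Big)^2\int_0^a\{g(x,v)-f(x)\}^2dv.
$$
Integrate against the symmetric measure $\frac12\sum_iQ_{\{i\}}(x,dy)Q(dx)$, exchanging the roles of $x$ and $y$ when $h(y)>h(x)$. Pairs with $h(x)\wedge h(y)=0$ contribute nothing to $\mathcal E_M(F)$. In the last term, the two orderings cancel the factor $1/2$, which leaves $S(x)$. This proves the second claim. $\square$

To prove Proposition 3, take $g$ from Lemma A2 and $F$ from Lemma A3. We have $\|f-g\|^2\le8\mathcal E_P(f)$, $\mathcal E_0(g)\le4(D/N)\mathcal E_P(f)$, and
$$
\int S\,(g-f)^2\,d\mu\le\lambda\|f-g\|^2+\delta\operatorname{osc}(f)^2.
$$
Substitution gives both inequalities with the constant $32/3<11$. $\square$

## A4 Proofs of Theorems 1 and 2

In both theorems, $NJ/D\le2$ and $1\le L\le\log_2(2D/\Lambda)$. Proposition 2 therefore gives $c(P)\le34\log_2^2(2D/\Lambda)$. Also, since $\operatorname{Var}f\le2\|f-F\|_\Pi^2+2\operatorname{Var}F$, Proposition 3 gives
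$$
\operatorname{Var}_\Pi(f)\le22(1+\tau T)\,\mathcal E_P(f)+22\,\tau\delta\operatorname{osc}(f)^2\tag{A7}
$$
whenever $t_{\rm rel}(M)\le\tau D$.

**Proof of Theorem 1.** Take $\lambda=S_\infty$, so that $\delta=0$ and $T\le9\Lambda$. The relaxation bound is then (A7).

For centered $f$ and a reversible kernel $K$, the spectral theorem gives the variational formula (Kipnis and Varadhan, 1986)
$$
\sigma^2(f,K)+\|f\|_\Pi^2=2H_K,\qquad H_K=\sup_\varphi\frac{\langle f,\varphi\rangle_\Pi^2}{\mathcal E_K(\varphi)}.
$$
We may assume $H_M<\infty$. Apply Proposition 3 to $\varphi$, obtaining $F$. Then
$$
|\langle f,\varphi\rangle_\Pi|\le\|f\|_\Pi\|\varphi-F\|_\Pi+\sqrt{H_M\,\mathcal E_M(F)}
\le\sqrt{11\,\mathcal E_P(\varphi)}\,\Big(\|f\|_\Pi+\sqrt{TH_M/D}\Big).
$$
Thus $H_P\le22(\|f\|_\Pi^2+TH_M/D)$. Because $M\succeq0$, we have $\sigma^2(f,M)\ge\|f\|_\Pi^2$, and so $H_M\le\sigma^2(f,M)$. We conclude that, for any $N=2^L\ge2$,
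$$
\sigma^2(f,P)\le44\Big\{\operatorname{Var}_\Pi(f)+\Big(\frac1N+\frac{8S_\infty}D\Big)\sigma^2(f,M)\Big\}.\tag{A8}
$$
For the stated $N$, the inner coefficient is at most $9\Lambda/D$. $\square$

**Proof of Theorem 2.** Let $\tilde P=(I+P)/2\succeq0$ and $V_j=\operatorname{Var}_\Pi(\tilde P^jf)$. Then $V_0\le1$, $\operatorname{osc}(\tilde P^jf)\le1$, and $V_j-V_{j+1}\ge\frac12\mathcal E_P(\tilde P^jf)$.

Apply (A7) with $\lambda=\Lambda$. Since $S\le D$, we have $\tau\delta\le(\tau D)^{-2}$. Setting $r=440\tau\Lambda$ and iterating,
$$
V_j\le(1-1/r)^j+22(\tau D)^{-2}.
$$
Applying (A7) with $\lambda=D$ instead gives $V_j\le(1-1/r_0)^j$, where $r_0=440\tau D$. The minimum of two nonnegative numbers is at most their geometric mean, so
$$
V_j\le(1-1/r)^j+\frac{\sqrt{22}}{\tau D}(1-1/r_0)^{j/2}.
$$
Hence $\sum_{j\ge0}V_j\le r+880\sqrt{22}=O(\tau\Lambda)$. The spectral theorem gives $\sigma^2(f,P)\le\sigma^2(f,\tilde P)\le4\sum_jV_j$. Multiplying by $c(P)$ completes the proof. $\square$

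## A5 Proofs of Propositions in Section 4

### A5.1 Proof of Proposition 4

Wu (2006) proved that if the Dobrushin matrix $C$ has spectral radius at most $1-\eta$, then
$$
\eta\operatorname{Var}_\Pi(f)\le\sum_jE_\Pi\operatorname{Var}(f\mid x_{-j})=\sum_jE_\Pi\big[p_j(1-p_j)\{f(x)-f(x^j)\}^2\big].\tag{A9}
$$
This applies because the spectral radius is at most $\|C\|_2$. The form $D\mathcal E_M(f)$ is the same sum with $p_j(1-p_j)$ replaced by $\min\{p_j(1-m_j),(1-p_j)m_j\}$, which is at least $b\,p_j(1-p_j)$. We may therefore take $\tau=1/(b\eta)$.

Let $u(x)=\|p(x)-m\|_2$. We have
$$
|\log\{h(x^i)/h(x)\}|=|\operatorname{logit}p_i(x)-\operatorname{logit}m_i|\le2|p_i(x)-m_i|/b.
$$
Since $(1-\sqrt r)_+\le\frac12|\log r|$, it follows that $S\le u^2/b^2$. Applying (A9) to each $p_i$ gives $E_\Pi u^2\le e^2+\|C\|_F^2/\eta$. Also $J=E_\Pi S\le E_\Pi u^2/b^2$.

It remains to bound the upper tail of $u$, for which we follow the argument of Aida and Stroock (1994). If $u(x)>0$, let $\xi=(p(x)-m)/u(x)$. Convexity of the norm gives $u(x)-u(x^j)\le\sum_i|\xi_i|C_{ij}$. Hence, for all $x$,
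$$
\sum_j\{u(x)-u(x^j)\}_+^2\le\|C\|_2^2\le1.
$$
The right side of (A9) is at most $\sum_jE_\Pi\{f(x)-f(x^j)\}_+^2$. Taking $f=\exp(tu/2)$ with $0<t\le\sqrt\eta$ therefore gives
$$
E_\Pi\exp(tu)\le\{1-t^2/(4\eta)\}^{-1}\{E_\Pi\exp(tu/2)\}^2.
$$
Iterating from $t=\sqrt\eta$,
$$
E_\Pi\exp\{\sqrt\eta\,(u-E_\Pi u)\}\le\prod_{j\ge0}(1-4^{-j-1})^{-2^j}\le2.
$$
With $s=\eta^{-1/2}\log(2\tau^3D^3)$, we obtain $\Pi(u>E_\Pi u+s)\le(\tau D)^{-3}$. Theorem 2 now applies with $\Lambda$ equal to $\{(E_\Pi u^2)^{1/2}+s\}^2/b^2$, truncated to $[1,D]$. $\square$

### A5.2 Proof of Proposition 5

Put $k=\lceil\log_2D\rceil$ and $m=D-k$, and write $x=(a,z)\in\{0,1\}^k\times\{0,1\}^m$. For large $D$, greedy selection gives words $z_1,\dots,z_m$ at pairwise Hamming distance at least $3k+2$. Let $a_l$ consist of $l$ ones followed by $k-l$ zeros.

The set $A$ consists of the cube $A_0=\{a=a_0\}$ together with $m$ paths. Path $j$ starts from its base $(a_0,z_j)\in A_0$, passes through $(a_1,z_j),\dots,(a_k,z_j)$, and ends at the *tip* obtained by then flipping bit $j$ of $z_j$.

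*Bisection.* From $A_0$, a sweep has rejection rate at most $k/2$. The remaining states have total probability at most $m(k+1)2^{-m}$. Thus $J\le k$ for large $D$, and $S=0$.

Let $\nabla f$ denote the difference of $f$ along a hypercube edge. Then
$$
D\mathcal E_M(f)=\frac1{2|A|}\sum_{\text{edges in }A}(\nabla f)^2.
$$
Center $f$ on $A_0$. The Efron–Stein inequality gives $\sum_{A_0}f^2\le\frac12\sum_{\text{edges in }A_0}(\nabla f)^2$. At any vertex of a path,
$$
f^2\le2f(\text{base})^2+2(k+1)\sum_{\text{edges of that path}}(\nabla f)^2.
$$
The paths are disjoint, and each has $k+1$ vertices outside $A_0$. Summing gives $t_{\rm rel}(M)=O(k^2D)$. Theorem 1 with $\Lambda=k$ then gives $c(P)\,t_{\rm rel}(P)=O(k^5)$.

*Block independence samplers.* The law of the set of bits flipped by a proposal does not depend on the state. This set contains any given $l$ bits with probability at most $2^{-l}$. There are three ways to leave tip $j$.

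1. A move to $A_0$ flips all $k$ bits of $a$. This has probability at most $1/D$.
2. A move to a given vertex of another path flips at least $3k$ specified bits. These moves have total probability at most $m(k+1)2^{-3k}\le1/D$.
3. A move within path $j$ flips bit $j$ of $z$ and no other bit of $z$. These events are disjoint over $j$, so for some $j$ the probability is at most $1/m\le2/D$.

Some tip is therefore left with probability at most $4/D$. Using its indicator as a test function gives $t_{\rm rel}\ge(1-|A|^{-1})D/4\ge D/5$. $\square$

### A5.3 Proof of Proposition 6

Choose a $k\times m$ matrix $H$ over $\mathbb F_2$ with rank $k$ and distinct nonzero columns. For $s\in\mathbb F_2^k$, let $G_s=\{x:Hx_{1:m}=s\}$. Let $\Pi_s$ have unnormalized importance ratio $b$ on $G_s$ and 1 elsewhere. The normalizing constant is $Z=1+(b-1)2^{-k}\le2-2^{-k}$, so
$$
b\,2^{-k-1}\le\Pi_s(G_s)\le b\,2^{-k},\qquad\Pi_s(G_s^c)\ge1/3.
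$$
Clearly $S\le m\,1_{G_s}$, and hence $J=E_{\Pi_s}S\le mb\,2^{-k}$.

*Relaxation time of $M$.* Let $\mathcal D(f)=\frac14\sum_iE_Q\{f(x)-f(x^i)\}^2$. Then $\operatorname{Var}_Q(f)\le\mathcal D(f)\le ZD\,\mathcal E_M(f)$. Suppose that $E_Qf=0$, and use
$$
f(x)^2\le\frac2m\sum_{i\le m}\big[\{f(x)-f(x^i)\}^2+f(x^i)^2\big].
$$
The sets $\{x^i:x\in G_s\}$, for $i\le m$, are disjoint because the columns of $H$ are distinct. Integrating over $G_s$ gives
$$
E_Q(f^21_{G_s})\le\frac8m\mathcal D(f)+\frac2mE_Qf^2\le\frac{10}m\mathcal D(f).
$$
Therefore $Z\operatorname{Var}_{\Pi_s}(f)\le E_Qf^2+b\,E_Q(f^21_{G_s})\le(1+10b/m)\,\mathcal D(f)$, and $t_{\rm rel}(M)\le11Db/m$.

*Lower bound.* Draw $s$ uniformly, and then draw $X_0\sim\Pi_s(\cdot\mid G_s^c)$. Call each evaluated point a guess, and count the output $X_1$ as one more guess. Since $\Pi_s(G_s^c)\ge1/3$, the number $\nu$ of guesses satisfies $E\nu\le3c+1$.

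Until some guess lies in $G_s$, the conditional law of $s$ is uniform on the values not excluded by $X_0$ and the earlier guesses. For $l\le2^{k-1}$, the $l$th guess is therefore the first success with probability at most $2^{1-k}\Pr(\nu\ge l)$. By Markov's inequality,
$$
\Pr(X_1\in G_s)\le\Pr(\nu>2^{k-1})+2^{1-k}E\nu\le4(3c+1)2^{-k}.
$$
The same bound holds conditionally on some fixed $s$. For that target,
$$
\frac1{t_{\rm rel}(K)}\le\frac{\mathcal E_K(1_{G_s})}{\operatorname{Var}_{\Pi_s}(1_{G_s})}
=\frac{\Pr(X_1\in G_s\mid X_0\notin G_s)}{\Pi_s(G_s)}
\le\frac{8(3c+1)}b\le\frac{24(c+1)}b.\qquad\square
$$
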